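# The ℓ₁ compression threshold as an entropy bound for every convex regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study noiseless reconstruction from Gaussian measurements by minimization of a convex function chosen in advance. The support of the source may have any distribution, with mean size $k$ and entropy $H$. If reconstruction must succeed whatever the non-zero values are, we prove that the mean threshold is at least that of $\ell_1$ minimization on an i.i.d. source with the same $k$ and $H$, up to the width of the phase transition. If the non-zero values are instead i.i.d. with a known law satisfying two moment conditions, we prove that the mean threshold is at least $(2-o(1))H$ as $H/(k+1)\to\infty$. Both bounds are attained by the $\ell_1$ norm.

## I. Introduction

A sparse source can be reconstructed from fewer linear measurements than it has components, and knowledge of where its non-zero components tend to lie reduces the number further. This paper determines how large the reduction can be when the reconstruction is a convex program.

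The source $x^0\in\mathbb R^N$ is observed through $y=Ax^0$, where $A$ is an $M\times N$ matrix of independent standard Gaussian entries. If each component is non-zero independently with probability $\rho$, then $\ell_1$ minimization has a sharp threshold at a rate $M/N=\alpha(\rho)$ [2], [3]. For independent components with known densities $\rho_i$, Tanaka and Raymond [1] found by the replica method that optimally weighted $\ell_1$ minimization needs $\sum_i\alpha(\rho_i)$ measurements. Rigorous analyses of block models appear in [4], [5]. The additive form led the authors of [1] to suggest that $\alpha$ is a fundamental measure of information. They left correlated sources for future work.

Correlations call for regularizers other than weighted norms, and many upper bounds are known for structured supports, for example [6], [7]. Less is known about what no regularizer can do. Celentano and Montanari [8] give lower bounds for convex penalties when the source is described by one marginal law, under a regularity condition on the penalty. Traonmilin, Gribonval and Vaiter [9] show that the $\ell_1$ norm is optimal for the model of all $k$-sparse vectors, under criteria based on restricted isometry. An entropy bound cannot come from information theory alone, because a non-convex decoder recovers any fixed $k$-sparse vector from $k+1$ Gaussian measurements (see also [10]).

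We show that $\alpha$ gives the exact lower envelope of convex thresholds over all support distributions of given mean size and entropy, when the non-zero values are unrestricted. In particular, up to the width of the transition, no convex function recovers more supports of size $k$ from $M$ measurements than the $\ell_1$ norm does in its best ambient dimension.

## II. Problem

### A. Reconstruction with arbitrary support information

Let $f:\mathbb R^N\to\mathbb R$ be convex. It may depend on the distribution of the source, but not on $A$ or $y$. The estimate solves
$$\min_x f(x)\quad\text{subject to}\quad Ax=y. \tag{1}$$
Let $D(f,x)$ be the closed cone generated by $\{x'-x: f(x')\le f(x)\}$. Its statistical dimension is
$$\delta(f,x)=\mathbb E\|\Pi_{D(f,x)}g\|^2=\mathbb E\,\mathrm{dist}^2\big(g,D(f,x)^\circ\big),$$
where $\Pi$ is Euclidean projection, $^\circ$ denotes the polar, and $g$ has the standard Gaussian law $\gamma$.

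The number $\delta=\delta(f,x^0)$ is the threshold of (1). By [11], $x^0$ is the unique solution when $M\ge\delta+s$, and is not when $M\le\delta-s$, in each case except with probability $4\exp(-s^2/(8(\delta+s)))$. The transition thus has width $O(\sqrt\delta+1)$.

Let $S$ be the random support of $x^0$. Write $k=\mathbb E|S|$ and let $H$ be the entropy of $S$ in nats. The binary entropy function is $h$. The threshold of a weighted $\ell_1$ norm does not depend on the non-zero values. The corresponding guarantee for a general $f$ is
$$\delta_f(S)=\sup\{\delta(f,x):\operatorname{supp}x=S\}.$$

The principal results concern:

1. the least value of $\mathbb E\,\delta_f(S)$ compatible with $k$ and $H$ (Theorem 1);
2. the extension of $\sum_i\alpha(\rho_i)$ to correlated components, as a lower bound on $\mathbb E\,\delta_f(S)$ (Theorem 2);
3. a lower bound of two measurements per nat for typical values drawn from a known law (Theorem 3), and its analogue for arbitrary denoisers (Theorem 4).

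The letter $C$ denotes a constant that may change between occurrences. It is absolute unless stated otherwise. For a vector $v$, we write $v_U$ for $v$ with its entries outside $U$ set to zero.

## III. Analysis for convex minimization

### A. Overview

We first show that every convex function is, on some signal with a given support, no better than a weighted $\ell_1$ norm. The weights are chosen one at a time, each before it is known whether that component is zero. This turns regularization into sequential prediction, with Bayes risk $\alpha$. We compare $\alpha$ with $h$ through their curvatures, as in the theory of mixable losses [12]. A related extremal problem, for the maximum random weight of a member of a set family, was solved by Barvinok and Samorodnitsky [13].

Typical values need a different argument. It uses spread families [14], their greedy extraction as in [15], a second-moment planting estimate in the manner of [16], and Talagrand's inequality $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$ [17].

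### B. The curve α

Let $\phi$ and $Q$ be the standard Gaussian density and tail. For $t\in[0,\infty]$ define the losses
$$\ell(t,1)=1+t^2,\qquad \ell(t,0)=\psi(t):=\mathbb E(|g_1|-t)_+^2 .$$
Then
$$\alpha(p)=\inf_t\,\big[p\,\ell(t,1)+(1-p)\,\ell(t,0)\big]. \tag{2}$$
This function is concave and continuous on $[0,1]$, with $\alpha(0)=0$ and $\alpha(1)=1$.

Put $e(t)=\mathbb E(|g_1|-t)_+=2\phi-2tQ$. Then $\psi'=-2e$, $e'=-2Q$ and $\psi=2Q-te$. For $0<p<1$ the minimizer in (2) solves $pt=(1-p)e(t)$. Hence $\alpha(p)=p+2(1-p)Q(t)$, which is the expression in [1].

**Lemma 1.** *The function $\alpha-2h$ is convex. For each $\rho\in(0,1)$ there are $\lambda_\rho\in\mathbb R$ and $\mu_\rho\in(0,2)$ such that*
$$\alpha(p)\ge\lambda_\rho\,p+\mu_\rho\,h(p)\qquad(0\le p\le1), \tag{3}$$
*with equality at $p=\rho$.*

*Proof.* Let $\omega=-p(1-p)\alpha''(p)=\alpha''/h''$. The minimizer $t$ increases from $0$ to $\infty$ as $p$ decreases from $1$ to $0$. We have $\alpha'=1+t^2-\psi$, whose $t$-derivative is $2(t+e)$. The $t$-derivative of $\ln\frac p{1-p}=\ln\frac et$ is $-2\phi/(te)$. With $I_n=\int_0^\infty u^n\exp(-tu-u^2/2)\,du$, we have $e=2\phi I_1$, and so
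$$\omega=t(t+e)e/\phi=2t(t+e)I_1 .$$
Thus $\omega>0$, and $\omega\to2$ as $t\to\infty$.

Using $I_1'=-I_2$ and $I_3+tI_2=2I_1$, we find
$$t\,\frac{d\ln\omega}{dt}=Y-\frac{2\phi}{t+e},\qquad Y:=\frac{I_3}{I_1}=2-t\,\frac{I_2}{I_1}.$$
If $Y\ge1$ this is positive, since $2\phi=e+2tQ<e+t$. If $Y<1$, Cauchy–Schwarz gives
$$Y\ge(I_2/I_1)^2=(2-Y)^2/t^2>1/t^2>2\phi/t,$$
because $2t\phi(t)<1$. The derivative is again positive. So $\omega$ is strictly decreasing in $p$ with values in $(0,2)$, and $\alpha-2h$ is convex.

Choose $\lambda_\rho,\mu_\rho$ so that $G=\alpha-\lambda_\rho p-\mu_\rho h$ has a double zero at $\rho$. This is possible because $\rho h'(\rho)-h(\rho)=\ln(1-\rho)\ne0$. Since also $G(0)=0$, Rolle's theorem gives $c\in(0,\rho)$ with $G''(c)=0$, that is, $\mu_\rho=\omega(c)\in(0,2)$. Now $G''=(\mu_\rho-\omega)/(p(1-p))$ is negative on $(0,c)$ and positive on $(c,1)$. Convexity gives $G\ge0$ on $[c,1]$, and concavity then gives $G\ge0$ on $[0,c]$. ∎

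### C. Reduction to sequential weights

Let $\Omega=\{x:f(x)\le f(0)+1\}$. The origin is interior to $\Omega$, so $\Omega^\circ$ is compact and convex.

A *scan* of $S$ visits all components in some order and maintains a set $F$, initially $\Omega^\circ$. On visiting $i$ it records the weight
$$w_i=\max_{v\in F}|v_i|$$
and a sign $\sigma_i$ with $\max_{v\in F}\sigma_iv_i=w_i$, preferring $+1$. If $i\in S$, it replaces $F$ by the face $\{v\in F:\sigma_iv_i=w_i\}$. Otherwise it leaves $F$ unchanged. Thus $w_i$ is fixed before the bit $s_i=1_{\{i\in S\}}$ is read.

**Lemma 2.** *For every scan of every $S$ there is $\tau\in[0,\infty)$ such that*
$$J(\tau):=\sum_i\ell(\tau w_i,s_i)\le\big(\sqrt{\delta_f(S)}+9\big)^2 .$$

*Proof.* Suppose first that $w_S=0$. Then $F$ never changes. Let $Z=\{i:w_i=0\}\supseteq S$. For $i\in Z$ the set $\Omega=\Omega^{\circ\circ}$ contains the $i$th coordinate axis, so the convex function $f$ is constant along all lines parallel to it. Every cone $D(f,x)$ therefore contains $\mathbb R^Z$, and $\delta_f(S)\ge|Z|=\lim_{\tau\to\infty}J(\tau)$.

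Now let $w_S\ne0$. The final set $F$ lies in the box
$$B=\{v:\ v_i=\sigma_iw_i\ (i\in S),\ \ |v_i|\le w_i\ (i\notin S)\},$$
which is compact and does not contain $0$. Let $O$ be an open neighbourhood of $B$.

For a compact convex set $P$, write $P[u]$ for the set of maximizers of $\langle u,\cdot\rangle$ on $P$. As $\epsilon\downarrow0$, every limit point of points $v_\epsilon\in P[u+\epsilon u']$ lies in $P[u][u']$. Indeed, it maximizes $\langle u,\cdot\rangle$, and $\langle u',v_\epsilon\rangle\ge\langle u',v\rangle$ for all $v\in P[u]$. By compactness, $P[u][u']\subset O$ implies $P[u+\epsilon u']\subset O$ for small $\epsilon$.

Apply this to the elements of $S$ in reverse order of their visits, with $u$ equal to $\sigma_i$ times the $i$th basis vector. We obtain $x$ with support $S$ and signs $\sigma_i$ such that $\Omega^\circ[x]\subset O$. On the final set $F$ we have $\langle v,x\rangle=\sum_iw_i|x_i|>0$. We may therefore rescale $x$ so that $\max_{\Omega^\circ}\langle\cdot,x\rangle=1$, and then $f(x)=f(0)+1$.

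Any non-zero $v\in D(f,x)^\circ$ is normal to $\Omega$ at $x$, so $\langle v,x\rangle>0$ and $v/\langle v,x\rangle\in\Omega^\circ[x]$. Thus $D(f,x)^\circ\subset\mathbb R_+O$. Shrinking $O$ to $B$ and using monotone convergence gives
$$\delta_f(S)\ge\mathbb E\,d(g)^2,\qquad d(g)=\mathrm{dist}(g,\mathbb R_+B).$$

It remains to fix the scale. The projection of $g$ onto $\mathbb R_+B$ lies in $\tau(g)B$ for some $\tau(g)\ge0$. The quantity $X(g)=\tau(g)\|w_S\|$ is the norm of its restriction to $S$. Define $\tau$ by $\tau\|w_S\|=\mathbb EX+2$, and let $d_\tau(g)=\mathrm{dist}(g,\tau B)$.

The functions $X,d,d_\tau$ are 1-Lipschitz, so their variances are at most $1$. By Chebyshev's inequality there is a point $g$ where all three are within $2$ of their means. There $0\le(\tau-\tau(g))\|w_S\|\le4$. Moving the coordinates in $S$ of the projection to $\tau\sigma_iw_i$ gives a point of $\tau B$, so $d_\tau(g)\le d(g)+4$. Hence $\mathbb Ed_\tau\le\mathbb Ed+8$, and
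$$J(\tau)=\mathbb Ed_\tau^2\le(\mathbb Ed+8)^2+1\le\big(\sqrt{\delta_f(S)}+9\big)^2.\qquad∎$$

### D. Supports hidden in noise

This subsection is needed only for Theorems 3 and 4. For finitely valued $(Y,\Xi)$ independent of $g$, define
$$W(Y|\Xi)=\Big(\mathbb E\,W_2^2\big(\mathrm{law}(g+Y\mid\Xi),\gamma\big)\Big)^{1/2}.$$

**Lemma 3.**

(a) *If $\Xi'$ determines $(\Xi,Y)$, then $W(Y+Y'|\Xi)\le W(Y|\Xi)+W(Y'|\Xi')$.*

(b) *If $\beta$ takes $q$ values, then $W(Y|\Xi,\beta)\le W(Y|\Xi)+\sqrt{2\ln q}$.*

(c) *Setting $Y$ to zero on a set of components determined by $\Xi$ does not increase $W(Y|\Xi)$.*

(d) *Let $b\ge0$ be a fixed vector, and let $\Delta$ be a random set with $\mathbb P(U\subset\Delta\mid\Xi)\le\exp(-\|b_U\|^2/2)$ for all $U$. Then $W(b_\Delta|\Xi)\le3\sqrt{\mathbb E|\Delta|}$.*

*Proof.* (a) Given $\Xi'$, couple $g+Y'$ optimally with a standard Gaussian $\tilde g$. Then $\tilde g$ is independent of $(\Xi,Y)$. Apply the triangle inequality through $\tilde g+Y$.

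(b) Given $\Xi$, couple $g+Y$ optimally with $\tilde g$. The mean divergence of $\mathrm{law}(\tilde g|\Xi,\beta)$ from $\gamma$ is $I(\tilde g;\beta|\Xi)\le\ln q$. Apply Talagrand's inequality.

(c) Keep the coupling on the remaining components, and use identical independent Gaussians on the others.

(d) Condition on $\Xi$. Put $G_i=b_i-|g_i|$ on $\Delta$ and $G_i=g_i$ elsewhere. Then $\mathbb E\|G-g-b_\Delta\|^2=2\mathbb E|\Delta|$. Given $\Delta$, the density of $G$ relative to $\gamma$ is
$$\Lambda_\Delta(u)=\prod_{i\in\Delta}2\exp(b_iu_i-b_i^2/2)\,1_{\{u_i\le b_i\}}.$$
Each factor has integral one and is at most $2\exp(b_i^2/2)$. With an independent copy $\Delta'$, Jensen's inequality gives
$$\mathrm{KL}(\mathrm{law}\,G\|\gamma)\le\mathbb E_\Delta\ln\mathbb E_{\Delta'}\!\int\!\Lambda_\Delta\Lambda_{\Delta'}\,d\gamma\le\mathbb E_\Delta\ln\sum_{U\subset\Delta}2^{|U|}=\mathbb E|\Delta|\ln3 .$$
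Here we summed over the values $U$ of $\Delta\cap\Delta'$. Talagrand's inequality and $\sqrt2+\sqrt{2\ln3}<3$ finish the proof. ∎

Fix $\eta\in(0,\frac12)$, $K\ge1$, $m>0$ and a vector $a$ with positive entries. Let $\mathcal G$ be a non-empty family of supports with
$$\ln|\mathcal G|\le m,\qquad\sum_{i\in S}\big(a_i^2+a_i^{-1/2}\big)\le K\quad(S\in\mathcal G). \tag{4}$$
Put
$$\theta_j=\sqrt{\eta m/K}\,(1+\eta)^j,\qquad k_j=(2/\eta)^{1/5}K(1+\eta)^{-2j/5}.$$
Let $L=O_\eta(\ln2K)$ be the least integer with $(1+\eta)^{2L}>2K^5/\eta$.

We construct successively finer partitions of $\mathcal G$ at levels $0,\dots,L$. Each cell has a *core*, contained in all its members. At level $-1$ there is one cell, with empty core. To split a cell of level $j-1$ with core $T$, let $\mathcal R$ be the set of its unassigned members. Choose an inclusion-maximal $U$ disjoint from $T$ such that
$$|\{S\in\mathcal R:U\subset S\}|\ge\exp(-\theta_j^2\|a_U\|^2/2)\,|\mathcal R|. \tag{5}$$
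Such a set exists because $U=\emptyset$ qualifies. The members counted on the left form a cell of level $j$ with core $T\cup U$. Repeat until none is unassigned.

For $S$ uniform on $\mathcal G$, let $\Xi_j$ be its cell at level $j$ and $T_j$ the core of that cell. Put
$$\Delta_j=T_{j+1}\setminus T_j,\qquad x^{[j]}=a_{S\setminus T_j},\qquad z^{[j]}=\sum_{l=j}^{L-1}\theta_la_{\Delta_l},\qquad z=z^{[0]}.$$

**Lemma 4.** *We have $T_L=S$, and the following hold.*

(i) *$\mathbb P(U\subset S\mid\Xi_j)\le\exp(-\theta_j^2\|a_U\|^2/2)$ for every $U$ disjoint from $T_j$.*

(ii) *For every $S\in\mathcal G$: $\|z\|^2\le2m$, $\|x^{[j]}\|\le\sqrt{2m}/\theta_j$ and $|S\setminus T_j|\le k_j$.*

(iii) *$2\ln|\mathcal G|\le\eta m+(1+\eta)^2\,\mathbb E\|z\|^2+2(L+1)$.*

(iv) *$W(z^{[j]}|\Xi_j)\le3\sum_{l\ge j}\sqrt{k_l}$.*

*Proof.* Statement (i) follows from maximality in (5). Every component occurring in $\mathcal G$ has $a_i\ge K^{-2}$. At level $L$, a component outside the core thus has conditional probability below $\exp(-m)\le1/|\mathcal G|$, and hence zero. So $T_L=S$.

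By (i), $|\Xi_{j+1}|/|\Xi_j|\le\exp(-\theta_j^2\|a_{\Delta_j}\|^2/2)$. Multiplying over $j$ gives $\|z\|^2\le2m$, and the bound on $x^{[j]}$ follows. Hölder's inequality gives $|S\setminus T_j|\le\|x^{[j]}\|^{2/5}K^{4/5}\le k_j$. This proves (ii).

By (5),
$$\ln\frac{|\Xi_{j-1}|}{|\Xi_j|}\le\tfrac12\theta_j^2\|a_{T_j\setminus T_{j-1}}\|^2+\ln\frac{|\Xi_{j-1}|}{|\mathcal R|},$$
where $\mathcal R$ is taken at the moment $S$ is assigned. In a cell of size $n$, the $i$th member from last to be assigned has $|\mathcal R|\ge i$. The last term therefore has mean at most $n^{-1}\sum_i\ln(n/i)\le1$. Summing over $j=0,\dots,L$ and using $\|a_{T_0}\|^2\le K$ gives (iii).

Finally, (iv) follows from (i), (ii) and Lemma 3(a),(d). ∎

## IV. Main results

### A. The entropy bound

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every $N$, every convex $f:\mathbb R^N\to\mathbb R$, every distribution of $S$ and every $\rho\in(0,1)$,*
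$$\Big(\sqrt{\mathbb E\,\delta_f(S)}+C\Big)^2\ge\lambda_\rho k+\mu_\rho H. \tag{6}$$
*In particular, if $H>0$ and the real number $n>k$ is defined by $n\,h(k/n)=H$, then*
$$\sqrt{\mathbb E\,\delta_f(S)}\ \ge\ \sqrt{n\,\alpha(k/n)}-C. \tag{7}$$

*Proof.* Use the scan that always visits the unvisited component of smallest current weight, breaking ties by index. Number the weights and bits in order of visit. Then $w_i$ is a function of $s_1,\dots,s_{i-1}$, and the bits determine $S$.

Put $r=\lceil\sqrt{\delta_f(S)}\rceil+9$, and take $\tau$ from Lemma 2, so that $J(\tau)\le r^2$. The scale $\tau$ depends on all of $S$. We replace it by a short message.

Let $\nu$ be the first step with $\tau w_\nu>1/r$, or $N+1$ if there is none. Every earlier step has loss at least $\psi(1)$, so $\nu\le1+r^2/\psi(1)$. Set $t_i=0$ for $i<\nu$. For $i\ge\nu$ there are two cases.

* If $\nu\le N$ and $\tau w_\nu\le r$, put $q=\lceil r^2\tau w_\nu\rceil\le r^3$ and $t_i=qw_i/(r^2w_\nu)$. Then $\tau w_i\le t_i\le(1+1/r)\tau w_i$.
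* Otherwise put $q=0$ and $t_i=\infty$. In this case $s_i=0$ for all $i\ge\nu$. Indeed, $F$ does not change before the first such $i$ with $s_i=1$. The choice of scan would then give $w_i\ge w_\nu$, and hence a loss exceeding $r^2$.

Since $|\psi'|\le2$, each step before $\nu$ loses at most $2/r$ more than it did. Therefore
$$\sum_i\ell(t_i,s_i)\le(r+1)^2+2r/\psi(1). \tag{8}$$

Each $t_i$ is a function of $\Theta=(r,\nu,q)$ and $s_1,\dots,s_{i-1}$. Given $r$, the message $\Theta$ has at most $Cr^5$ values. Comparing its law with probabilities proportional to $r^{-7}$ gives $H(\Theta)\le7\,\mathbb E\ln r+C$.

Let $p_i=\mathbb P(s_i=1\mid\Theta,s_1,\dots,s_{i-1})$. By (2), (3) and the chain rule for entropy,
$$\mathbb E\sum_i\ell(t_i,s_i)\ge\sum_i\mathbb E\,\alpha(p_i)\ge\lambda_\rho k+\mu_\rho H(S|\Theta)\ge\lambda_\rho k+\mu_\rho H-2H(\Theta).$$
With (8) this gives $\lambda_\rho k+\mu_\rho H\le\mathbb Er^2+C\,\mathbb Er$. Now (6) follows from $r\le\sqrt{\delta_f(S)}+10$ and Jensen's inequality. For $\rho=k/n$ the right side of (6) equals $n\alpha(k/n)$. ∎

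The bound is sharp for every $\rho$. The subdifferential of a weighted $\ell_1$ norm is a box contained in $D(f,x)^\circ$, so for such a norm
$$\delta_f(S)\le\sum_i\ell(w_i,s_i). \tag{9}$$
For the $\ell_1$ norm and $n$ i.i.d. components of density $\rho$, this gives $\mathbb E\,\delta_f(S)\le n\alpha(\rho)$. It also gives $\delta_f(S)\le n\alpha(k/n)$ for each of the $\binom nk$ supports of size $k$.

**Corollary 1.** *Let $n>k\ge1$ be integers. If a convex function on any $\mathbb R^N$ has $\delta_f(S)\le m$ for at least $\binom nk$ supports of size $k$, then $\sqrt m\ge\sqrt{n\alpha(k/n)}-C$.*

*Proof.* Apply (6) with $\rho=k/n$ to the uniform law on these supports. Use $\ln\binom nk\ge nh(k/n)-\frac12\ln(8k)$, $\mu_\rho<2$ and $k\le n\alpha(k/n)$. ∎

**Corollary 2.** *Suppose that $|S|/N\to\bar\rho>0$ and $-N^{-1}\ln\mathbb P(S)\to\bar h>0$ in probability, as for a stationary ergodic support process of positive entropy. Define $\rho$ by $h(\rho)/\rho=\bar h/\bar\rho$. Then for all convex $f_N$ and every $R<\bar\rho\,\alpha(\rho)/\rho$,*
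$$\mathbb P\big(\delta_{f_N}(S)\le RN\big)\to0 .$$

*Proof.* Otherwise, along a subsequence, at least $\exp(N(\bar h-o(1)))$ supports of size $N(\bar\rho+o(1))$ have $\delta_{f_N}(S)\le RN$. For the uniform law on them, (6) gives $R\ge\lambda_\rho\bar\rho+\mu_\rho\bar h=\bar\rho\,\alpha(\rho)/\rho$. ∎

### B. A chain rule

**Theorem 2.** *Order the components in any fixed way, and let $\rho_i=\mathbb P(s_i=1\mid s_1,\dots,s_{i-1})$. For every convex $f:\mathbb R^N\to\mathbb R$,*
$$\Big(\sqrt{\mathbb E\,\delta_f(S)}+10\Big)^2\ge\sum_{i=1}^N\mathbb E\,\alpha(\rho_i)-5\ln N-6 .$$

*Proof.* Let $w_i^0=\max_{v\in\Omega^\circ}|v_i|$ and $Z=\{i:w_i^0=0\}$. If $S\subset Z$, let $\Theta$ be a special symbol, and put $t_i=0$ on $Z$ and $t_i=\infty$ elsewhere. The total loss is $|Z|\le\delta_f(S)$, as in the proof of Lemma 2.

Otherwise, let $i^*$ maximize $w^0_i$ over $S$. Scan $i^*$ first and the other components in the given order. Then $w_i\le w_{i^*}$ on $S$, and the scale from Lemma 2 satisfies $\tau w_{i^*}\le\sqrt N+9$. Put
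$$q=\lceil N\tau w_{i^*}\rceil,\qquad\Theta=(i^*,q),\qquad\tau'=q/(Nw_{i^*}),\qquad t_i=\tau'w_i.$$
Since $0\le(\tau'-\tau)\|w_S\|\le1$ and $\psi$ is decreasing, the total loss is at most $(\sqrt{\delta_f(S)}+10)^2$.

In both cases $t_i$ is a function of $\Theta$ and $s_1,\dots,s_{i-1}$. Let $p_i$ be the conditional probability of $s_i=1$ given these. The mean total loss is at least $\sum_i\mathbb E\alpha(p_i)$. By Jensen's inequality for the convex function $\alpha-2h$,
$$\sum_i\mathbb E\,\alpha(p_i)\ge\sum_i\mathbb E\,\alpha(\rho_i)-2I(S;\Theta).$$
Finally, $\Theta$ has at most $13N^{5/2}$ values. ∎

For independent components, Theorem 2 and (9) show that the threshold $\sum_i\alpha(\rho_i)$ of [1] is optimal among all convex functions, up to $O(\sqrt N)$.

### C. Values drawn from a known law

The signals in Lemma 2 may have a very large dynamic range. The next theorem shows that in the sparse limit the bound persists for ordinary signals, such as those with Gaussian or $\pm1$ values.

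**Theorem 3.** *Let the $a_i$ be i.i.d. with $\mathbb E(a_i^2+|a_i|^{-1/2})<\infty$, and let $\varepsilon>0$. There is a constant $C$, depending only on $\varepsilon$ and this law, such that the following hold for all $N$ and all convex $f$.*

(a) *For $k\ge1$ and $m\ge0$, at most $\exp((\frac12+\varepsilon)m+Ck)$ supports of size at most $k$ satisfy $\mathbb P(\delta(f,a_S)\le m)\ge\varepsilon$.*

(b) *If $S$ is independent of $a$, with mean size $k$ and entropy $H$, then*
$$\mathbb E\,\delta(f,a_S)\ge(2-\varepsilon)H-C(k+1).$$

The constant $2$ is optimal, by (9) and the bound $\alpha(p)\le2h(p)+p$ from Lemma 1.

*Proof.* We first prove a deterministic claim. If $\mathcal G$ satisfies (4) and $\delta(f,a_S)\le m$ for all $S\in\mathcal G$, then
$$\ln|\mathcal G|\le(\tfrac12+o(1))\,m \tag{10}$$
as $m/K\to\infty$, uniformly in everything else. Fix $\eta$, and use the construction of Section III-D with $S$ uniform on $\mathcal G$. Write $\Pi$ for projection onto $D(f,a_S)$, and let $u=\mathbb E[\Pi g\mid S]$, so that $\|u\|\le\sqrt m$. Put
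$$q=\lceil m\rceil,\qquad r_j=\lceil(j+1)^4/\eta^2\rceil,\qquad\kappa_j=k_j+\ln q .$$

*Step 1: a descent direction at level $j<L$.* Represent the members of the cell $\Xi_j$ by equal consecutive subintervals of $[0,1]$, in increasing order of $f(a_S)$. Cut $[0,1]$ into $q$ equal blocks. Let $\beta$ be the block containing a uniform point of the subinterval of $S$.

Given $(\Xi_j,\beta,S)$, draw $S_1,\dots,S_{r_j}$ independently from the law of $S$ given the cell $\Xi_j$ and the block $\beta-1$, taken modulo $q$. Each $S_c$ is then uniform on $\mathcal G$. Put
$$\bar x=\frac1{r_j}\sum_cx^{[j]}(S_c),\qquad d=1_{\{\beta\ge2\}}\big(\bar x-x^{[j]}(S)\big).$$
All these supports contain $T_j$, and $f(a_{S_c})\le f(a_S)$ when $\beta\ge2$. Hence $d\in D(f,a_S)$, and
$$\langle v,d\rangle\le\langle\Pi v,d\rangle\quad\text{for every }v. \tag{11}$$
Also $\|d\|\le2\sqrt{2m}/\theta_j$.

*Step 2: overlaps.* Conditioning on a block multiplies the probabilities in Lemma 4(i) by at most $q$. Let $S'$ be $S$ or $S_2$, and let $U=(S_1\cap S')\setminus T_j$. Given $S'$ and the cell, $U$ has at most $2^{k_j}$ values. Thus $\mathbb E\exp(\theta_j^2\|a_U\|^2/2)\le q2^{k_j}$. By Jensen's inequality and Lemma 4(ii),
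$$\mathbb E\|a_U\|^2\le\frac{2\kappa_j}{\theta_j^2},\qquad\mathbb E\|\bar x\|^2\le\frac{2m/r_j+2\kappa_j}{\theta_j^2}. \tag{12}$$

*Step 3: planting.* Let $Y$ be $\sum_cz^{[j]}(S_c)$ with its entries in $S$ set to zero. Lemmas 3 and 4(iv) give
$$W(Y|\Xi_j,\beta,S)\le W_j:=r_j\Big(3\sum_{l\ge j}\sqrt{k_l}+\sqrt{2\ln q}\Big).$$
We apply (11) to $v=g+Y$.

All entries of $Y$ and of the $x^{[j]}(S_c)$ are non-negative, and $\langle Y,x^{[j]}(S)\rangle=0$. So on the event $\beta\ge2$,
$$\langle Y,d\rangle\ge\frac1{r_j}\sum_c\Big(\langle z^{[j]}(S_c),x^{[j]}(S_c)\rangle-\langle z^{[j]}(S_c),x^{[j]}(S)\rangle\Big).$$
The first inner product is at most $2m/\theta_j$, and $\mathbb P(\beta=1)=1/q$. The second has mean at most $2\sqrt{m\kappa_j}/\theta_j$, by Cauchy–Schwarz and (12). Since $g$ is independent of $d$,
$$\mathbb E\langle g+Y,d\rangle\ge\mathbb E\langle z^{[j]},x^{[j]}\rangle-\big(2m/q+2\sqrt{m\kappa_j}\big)/\theta_j .$$

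For the right side of (11), couple $g+Y$ within $L^2$ distance $W_j$ to a vector $\tilde g$ that is standard Gaussian given $(\Xi_j,\beta,S)$. The map $\Pi$ is 1-Lipschitz and $\mathbb E\|\Pi\tilde g\|^2\le m$. Therefore
$$\mathbb E\langle\Pi(g+Y),d\rangle\le\frac{2\sqrt{2m}\,W_j}{\theta_j}+\sqrt{m\,\mathbb E\|\bar x\|^2}-\mathbb E\langle u,x^{[j]}\rangle+\frac{\sqrt2\,m}{q\theta_j}.$$
Combining the two bounds with (12) gives, with an absolute constant $C$,
$$\mathbb E\langle z^{[j]},x^{[j]}\rangle\le-\mathbb E\langle u,x^{[j]}\rangle+\frac C{\theta_j}\Big(1+\frac m{\sqrt{r_j}}+\sqrt m\,(\sqrt{\kappa_j}+W_j)\Big). \tag{13}$$

*Step 4: summing over levels.* Multiply (13) by $c_j=\theta_j-\theta_{j-1}\le\theta_j$, where $\theta_{-1}=0$, and sum over $j<L$. We have
$$\sum_jc_jx^{[j]}=z,\qquad\sum_jc_j\langle z^{[j]},x^{[j]}\rangle=\|z\|^2,\qquad\sum_jr_j^{-1/2}\le2\eta.$$
Since $k_j$ decays geometrically and $L=O_\eta(\ln 2K)$,
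$$\sum_{j<L}(\sqrt{\kappa_j}+W_j)=O_\eta\big(\sqrt K+L^5\sqrt{\ln q}\big)=o(\sqrt m).$$
So $V=\mathbb E\|z\|^2$ satisfies $V\le\sqrt{mV}+C\eta m+o(m)$, and hence $V\le(1+2C\eta+o(1))m$. Lemma 4(iii) now gives (10), because $\eta$ is arbitrary.

The restriction $\ln|\mathcal G|\le m$ in (4) can be dropped. A larger family would contain a subfamily of size $\lfloor\exp m\rfloor$ contradicting (10).

*Step 5: random values.* Assume $\varepsilon<1$, and let $\mathcal F$ be the family counted in (a). Put $K=2k\,\mathbb E(a_1^2+|a_1|^{-1/2})/\varepsilon$. By Markov's inequality and Fubini's theorem, for some realization of $a$ at least $\varepsilon|\mathcal F|/2$ supports satisfy both $\delta(f,a_S)\le m$ and $\sum_{i\in S}(a_i^2+|a_i|^{-1/2})\le K$. Reflect coordinates so that $a>0$. Apply (10) with $m+C_\varepsilon K$ in place of $m$, for a large constant $C_\varepsilon$. This proves (a).

For (b), let $m(S)$ be the least non-negative integer with $\mathbb P(\delta(f,a_S)\le m(S)\mid S)\ge\varepsilon$. Then $\mathbb E\,\delta(f,a_S)\ge(1-\varepsilon)(\mathbb E\,m(S)-1)$. A non-negative integer variable $X$ has entropy at most $\varepsilon\mathbb EX+C_\varepsilon$. Conditioning on $(m(S),|S|)$ and using (a) therefore gives
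$$H\le(\tfrac12+2\varepsilon)\,\mathbb E\,m(S)+C(k+1).$$
This is (b) with $10\varepsilon$ in place of $\varepsilon$. ∎

### D. Noise

For denoising, the same construction gives a bound that does not require convexity. It extends the classical lower bound $(2-o(1))k\ln(N/k)$ of [18] to every family of supports.

**Theorem 4.** *For each $\varepsilon>0$ there is $C_\varepsilon$ with the following property. Let $\mathcal F$ be a non-empty family of sets of size at most $k$, where $k\ge1$. For every estimator $\hat x$ there is a vector $x$, supported inside a member of $\mathcal F$, such that*
$$\mathbb E\|\hat x(x+g)-x\|^2\ge(2-\varepsilon)\ln|\mathcal F|-C_\varepsilon k .$$

*Proof.* We may assume $|\mathcal F|\ge2$. Use Lemma 4 with $a_i=1$, $K=2k$ and $m=\ln|\mathcal F|$. Then $V=\mathbb E\|z\|^2\ge(2-O(\eta))m-O_\eta(k)$. By Lemmas 4(iv) and 3(a), the law of $g+z$ is within $W_2$ distance $W=O_\eta(\sqrt k)$ of $\gamma$.

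Multiply an optimal coupling by $\sqrt{1-\eta}$ and add independent Gaussian noise of variance $\eta$. Joint convexity of the divergence gives
$$\mathrm{KL}\big(\mathrm{law}(g+\sqrt{1-\eta}\,z)\,\|\,\gamma\big)\le W^2/(2\eta).$$
Let $\mathrm{mmse}(s)$ be the least mean square error for estimating $z$ from $g+\sqrt s\,z$. By the I-MMSE identity [19], the left side equals $\frac12\int_0^{1-\eta}(V-\mathrm{mmse}(s))\,ds$. The integrand is non-negative and non-decreasing, so $\mathrm{mmse}(1-2\eta)\ge V-W^2/\eta^2$.

The prior $x=\sqrt{1-2\eta}\,z$ thus has Bayes risk at least $(1-2\eta)(V-W^2/\eta^2)$. Take $\eta$ small. ∎

## V. Two examples

### A. A Markov source

Let the bits $s_i$ form a stationary Markov chain that repeats its last value with probability $0.8$. Every marginal density is $\frac12$, so weights based on marginals give the rate $\alpha(\frac12)\approx0.831$. Theorem 2 shows that no convex function has $\mathbb E\,\delta_f(S)/N$ asymptotically below
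$$\tfrac12\big(\alpha(0.8)+\alpha(0.2)\big)\approx0.743 .$$
This is the threshold of the two-block example of [1].

If only the density $\frac12$ and the entropy rate $h(0.2)$ are known, Corollary 2 gives $\rho\approx0.648$ and the bound $0.709$. That value is attained by a source with density $\rho$ on a known fraction $1/(2\rho)$ of the components and density zero elsewhere.

### B. Permutation supports

Taking $\rho=k/N$ in (6) and using $\mu_\rho<2$ gives
$$\Big(\sqrt{\mathbb E\,\delta_f(S)}+C\Big)^2\ge N\alpha(k/N)-2\big(Nh(k/N)-H\big).$$
Up to the transition width, each nat of structure therefore saves at most two measurements over the plain $\ell_1$ norm.

For $n\times n$ matrices supported on a uniformly random permutation, $Nh(k/N)-H\le2n$. The $\ell_1$ norm needs about $2n\ln n$ measurements, and no convex function saves more than $(4+o(1))n$ of them.

## VI. Conclusion

The curve $\alpha$ has the role suggested in [1]. For Gaussian measurements and unrestricted non-zero values, it gives the least threshold that any convex regularizer can have at a given sparsity and support entropy. Its additive formula extends to correlated sources as a lower bound in terms of conditional densities.

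These bounds are attained by independent components, and we do not claim that they are attained by every correlated source. For typical values from a fixed law we have proved the sharp constant only in the sparse limit. Whether (7) holds at every density for Gaussian values remains open.
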